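\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Pa}{\mathbf{Pa}}
\newcommand{\cS}{\mathcal{S}}

\title{A Simple Proof of Classification Equivalence for the\\ Exactly Learned Augmented Naive Bayes Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sugahara and Ueno showed that, under three assumptions, the augmented naive Bayes classifier (ANB) with the highest BDeu score is asymptotically classification-equivalent to the true Bayesian network.
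However, their proof requires a nested case analysis and several imported results, including a consequence of Meek's conjecture.
This paper gives a short proof that requires only the ordered Markov property and, as the original does, the consistency of the score.
We represent a structure by the sets that consist of a variable and some of its parents.
One identity expresses both the number of parameters and the estimated log probability as sums over these sets.
The theorem then follows from two inclusions.
\end{abstract}

\section{Introduction}
Bayesian networks (BNs) are widely used as classifiers of discrete data.
The simplest of them, the naive Bayes, ignores dependences among the feature variables within each class.
\citet{Friedman1997} therefore introduced the augmented naive Bayes classifier (ANB), which keeps the class variable as a parent of every feature variable but permits further edges.

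\citet{Sugahara2021} proposed to learn the ANB by exact maximization of the marginal likelihood.
Their main theorem (their Theorem~3) states that, under three assumptions, the structure learned from a large sample is classification-equivalent to the true structure.
That is, the two structures yield exactly the same class posterior whenever their parameters are estimated from the same finite dataset.
Later, \citet{Sugahara2022} studied constraint-based learning of ANBs, and \citet{Sugahara2026} studied classifiers that minimize the number of class variable parameters in a larger space of structures.

The only proof of the main theorem known to us is the original one.
It compares the d-separations of two structures in three nested levels of cases.
Moreover, it imports the Markov equivalence criterion of \citet{Verma1990}, an edge reversal lemma of \citet{Mihaljevic2018}, and a comparison of the scores of nested models from \citet{Chickering2002}.
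The last of these is a consequence of Meek's conjecture, which Chickering proved by a lengthy analysis of edge additions and reversals.

To avoid these steps, this study compares collections of variable sets instead of d-separations.
The collections themselves are known.
Their indicator is the \emph{characteristic imset} \citep{Studeny2010,Hemmecke2010}, which was introduced to write scores as affine functions, and our Equation~(\ref{eq:sum}) is a form of that expansion.
\citet{Hu2020} called them \emph{parametrizing sets} because they index the parameters of a discrete model, and our Lemma~\ref{lem:lower} can also be deduced from their Proposition~3.3.
Furthermore, \citet{Andrews2022} used the same sets to factorize densities.

Our contribution is the application of this representation to classifiers.
The estimated class posterior depends only on the sets that contain the class variable, and these sets are the same for an optimal ANB and for the true structure.
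Every property of the representation that we use is proved below.

\section{Background}
This section fixes the notation and states the two standard facts that we use.

\subsection{Bayesian Network}
Let $\bV=\{X_0,\dots,X_n\}$, $n\ge1$, be discrete variables with true joint distribution $P^*$, where $X_i$ has $r_i\ge2$ states.\footnote{A variable with one state is independent of all others, so Assumptions 1 through 3 below exclude it in any case.}
For $\bZ\subseteq\bV$, let $q^{\bZ}=\prod_{X_i\in\bZ}r_i$.
A \emph{structure} $G$ is a directed acyclic graph on $\bV$, and $\Pa_i^G$ denotes the parent set of $X_i$.
The number of parameters of $G$ is
\[
d(G)=\sum_{i=0}^n (r_i-1)\,q^{\Pa_i^G}.
\]
An interior variable of a path is a \emph{collider} if both of its edges on the path point into it.
Two variables are \emph{d-separated} given a set $\bZ$ of other variables if every path between them has either a non-collider in $\bZ$, or a collider that is outside $\bZ$ and has no descendant in $\bZ$.

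\begin{definition}
A structure is an \emph{I-map} if any two variables that it d-separates given $\bZ$ are conditionally independent given $\bZ$ under $P^*$.
\end{definition}

A \emph{topological order} lists every variable after its parents.
The first standard fact is the ordered Markov property, which holds for every $P^*$.\footnote{It is usually stated with I-maps defined through sets of variables. The two definitions agree by the semi-graphoid axioms \citep[Lemma 2.2]{Studeny2005}.}

\begin{theorem}[\citealp{Pearl1988,Lauritzen1990}]\label{thm:markov}
Fix a topological order of $G$.
Then $G$ is an I-map if and only if, under $P^*$, each variable is conditionally independent of its non-parent predecessors given its parents.
\end{theorem}

The \emph{BDeu score} of $G$ is the marginal likelihood of the sample when the conditional distributions of each $X_i$ have independent Dirichlet priors with all hyperparameters equal to $N'/(r_iq^{\Pa_i^G})$, for a fixed $N'>0$ \citep{Heckerman1995}.

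\begin{definition}[\citealp{Chickering2002}]\label{def:cons}
A score is \emph{asymptotically consistent} if, for sufficiently large i.i.d.\ samples from $P^*$, it strictly prefers every I-map to every structure that is not an I-map, and to every I-map with more parameters.
\end{definition}

The second standard fact is that BDeu is asymptotically consistent.
Precisely, for strictly positive $P^*$, these preferences hold with probability tending to one \citep{Haughton1988,Chickering2002}.
\citet{Sugahara2021} take the consistency of BDeu as a premise throughout, and we do the same.
We make no other use of positivity.
Appendix~A shows that the premise cannot be dropped.

\subsection{Bayesian Network Classifiers}
We regard $X_0$ as the class variable and the others as feature variables.
An \emph{ANB} is a structure in which $X_0$ is a parent of every feature variable, and hence has no parents itself.

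Given a complete dataset $D$ of size $N$, each parameter is estimated by its posterior mean under the above prior.
For a value $\bx=(x_0,\dots,x_n)$ of $\bV$, let $N(\bx_{\bZ})$ count the instances in $D$ that agree with $\bx$ on $\bZ$, and put
\[
Q(\bx_{\bZ})=\frac{N'/q^{\bZ}+N(\bx_{\bZ})}{N'+N}>0 .
\]
The posterior means are ratios of these numbers, so the estimated joint distribution is
\begin{equation}\label{eq:fit}
P(\bx\mid G,D)=\prod_{i=0}^n\frac{Q(\bx_{\Pa_i^G\cup\{X_i\}})}{Q(\bx_{\Pa_i^G})}.
\end{equation}
Normalizing Equation~(\ref{eq:fit}) over $x_0$ gives the class posterior $P(x_0\mid x_1,\dots,x_n,G,D)$.

\begin{definition}[\citealp{Acid2005}]
Two structures are \emph{classification-equivalent} if their class posteriors coincide for every finite dataset $D$ and every value of the feature variables.
\end{definition}

\section{Asymptotic Properties of the Exactly Learned ANB}
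In this section, we prove three lemmas and derive the main theorem from them.

\subsection{Parametrizing Sets}
First, we define the collection that represents a structure.

\begin{definition}[\citealp{Hemmecke2010,Hu2020}]
A variable $X_i$ is a \emph{head} of a set $\bS$ in $G$ if $X_i\in\bS\subseteq\Pa_i^G\cup\{X_i\}$.
We write $\cS(G)$ for the collection of all sets that have a head in $G$.
\end{definition}

This collection controls both the number of parameters and the class posterior.

\begin{lemma}\label{lem:sum}
Let $G_1$ and $G_2$ be any two structures.
\begin{enumerate}
\item[(a)] If $\cS(G_1)\subsetneq\cS(G_2)$, then $d(G_1)<d(G_2)$.
\item[(b)] If $\cS(G_1)$ and $\cS(G_2)$ have the same members containing $X_0$, then $G_1$ and $G_2$ are classification-equivalent.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a real function $f$ on the subsets of $\bV$, define $u$ recursively by $f(\bZ)=\sum_{\bS\subseteq\bZ}u(\bS)$.
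Then $f(\Pa_i^G\cup\{X_i\})-f(\Pa_i^G)$ is the sum of $u$ over the sets with head $X_i$.
No set has two heads, because each would be a parent of the other.
Therefore,
\begin{equation}\label{eq:sum}
\sum_{i=0}^n\bigl(f(\Pa_i^G\cup\{X_i\})-f(\Pa_i^G)\bigr)=\sum_{\bS\in\cS(G)}u(\bS).
\end{equation}

(a) Take $f(\bZ)=q^{\bZ}$.
The left side is $d(G)$, and expanding $q^{\bZ}=\prod_{X_i\in\bZ}(1+(r_i-1))$ gives $u(\bS)=\prod_{X_i\in\bS}(r_i-1)>0$.

(b) Take $f(\bZ)=\log Q(\bx_{\bZ})$.
The left side is $\log P(\bx\mid G,D)$, and by the recursion $u(\bS)$ depends on $\bx$ only through $\bx_{\bS}$.
Thus the ratio $P(\bx\mid G_1,D)/P(\bx\mid G_2,D)$ does not depend on $x_0$, and it cancels when we normalize over $x_0$.
\end{proof}

\subsection{Main Theorem}
We use the three assumptions of \citet{Sugahara2021}, with their numbering.

\begin{assumption}
There is a true structure $G^*$ such that two variables are d-separated given $\bZ$ in $G^*$ exactly when they are conditionally independent given $\bZ$ under $P^*$.
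\end{assumption}

Under this assumption, an I-map cannot omit any set of the true structure.

\begin{lemma}\label{lem:lower}
Under Assumption 1, every I-map $G$ satisfies $\cS(G^*)\subseteq\cS(G)$.
\end{lemma}

\begin{proof}
Let $\bS$ have head $W$ in $G^*$, and let $X$ be the last member of $\bS$ in a topological order of $G$.
Suppose that some $Y\in\bS\setminus\{X\}$ is not a parent of $X$ in $G$, and let $\bZ$ consist of all predecessors of $X$ except $Y$.
By Theorem~\ref{thm:markov} and the weak union rule, $X$ and $Y$ are independent given $\bZ$, so they are d-separated given $\bZ$ in $G^*$.
However, if $W\in\{X,Y\}$, then they are adjacent in $G^*$.
Otherwise, $G^*$ contains $X\to W\gets Y$ with $W\in\bZ$.
Both contradict the d-separation, so $X$ is a head of $\bS$ in $G$.
\end{proof}

The other two assumptions concern the \emph{Markov blanket} of $X_0$, which consists of its parents, its children, and the other parents of its children.

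\begin{assumption}
The Markov blanket of $X_0$ in $G^*$ is $\bV\setminus\{X_0\}$.
\end{assumption}

\begin{assumption}
Every member of that Markov blanket is adjacent to $X_0$ in $G^*$.
\end{assumption}

Next, we exhibit an ANB with few sets.
It is the structure that \citet{Sugahara2021} obtain from the operations of \citet{Mihaljevic2018}.

\begin{lemma}\label{lem:upper}
Under Assumptions 1 through 3, there is an ANB I-map $H$ such that $\bS\cup\{X_0\}\in\cS(G^*)$ for every $\bS\in\cS(H)$.
\end{lemma}

\begin{proof}
By Assumptions 2 and 3, a topological order of $G^*$ lists the parents $\bA$ of $X_0$, then $X_0$, and then its children $\bC$.
Move $X_0$ to the front.
In $H$, give each member of $\bA\cup\{X_0\}$ all its predecessors as parents, and give each member of $\bC$ its parents in $G^*$.
Then $H$ is an ANB, and the new order is topological for it.
The condition of Theorem~\ref{thm:markov} is vacuous on $\bA\cup\{X_0\}$ and is the same as for $G^*$ on $\bC$, so $H$ is an I-map.

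If the head of $\bS$ in $H$ lies in $\bC$, then it is a head of $\bS\cup\{X_0\}$ in $G^*$.
Otherwise $\bS\subseteq\bA\cup\{X_0\}$, and $X_0$ is a head of $\bS\cup\{X_0\}$ in $G^*$.
\end{proof}

Finally, we combine the lemmas to obtain Theorem~3 of \citet{Sugahara2021}.

\begin{theorem}\label{thm:main}
Under Assumptions 1 through 3, every structure with the fewest parameters among the ANB I-maps is classification-equivalent to $G^*$.
Consequently, for sufficiently large samples, so is every structure that maximizes BDeu, or any other asymptotically consistent score, over all ANBs.
\end{theorem}

\begin{proof}
Let $G$ be an ANB I-map with the fewest parameters, and take $H$ from Lemma~\ref{lem:upper}.
For every $\bS\in\cS(H)$, Lemmas \ref{lem:upper} and \ref{lem:lower} give
\[
\bS\cup\{X_0\}\in\cS(G^*)\subseteq\cS(G).
\]
Because $\bS$ is nonempty and $X_0$ has no parents in $G$, the head of $\bS\cup\{X_0\}$ in $G$ lies in $\bS$, and so it is a head of $\bS$.
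Thus $\cS(H)\subseteq\cS(G)$.
Since $d(G)\le d(H)$, Lemma~\ref{lem:sum}(a) forces $\cS(H)=\cS(G)$.

By Lemma~\ref{lem:upper}, every member of $\cS(G)$ containing $X_0$ therefore belongs to $\cS(G^*)$, and Lemma~\ref{lem:lower} gives the converse.
The first claim now follows from Lemma~\ref{lem:sum}(b).
For the second, an ANB I-map exists, so by Definition~\ref{def:cons} every maximizer for a sufficiently large sample is an ANB I-map with the fewest parameters.
\end{proof}

The comparison with the exactly learned unrestricted BN follows as well.
For large samples, that structure is an I-map $G'$ with $d(G')\le d(G^*)$, so $\cS(G')=\cS(G^*)$ by Lemmas \ref{lem:lower} and \ref{lem:sum}(a).
Hence $G'$, $G^*$, and the learned ANB are all classification-equivalent.

\subsection{Numerical Example}
Consider the CANCER network used by \citet{Sugahara2021}.
It has five binary variables and the edges $X_1\to X_0\gets X_2$ and $X_3\gets X_0\to X_4$.
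Writing each set by its indices, we have
\[
\cS(G^*)=\{1,\ 2,\ 3,\ 4,\ 0,\ 01,\ 02,\ 012,\ 03,\ 04\},\qquad \cS(H)=\cS(G^*)\cup\{12\}.
\]
Each set accounts for one parameter, so $d(G^*)=10$ and $d(H)=11$.
The additional set does not contain the class variable, and therefore it has no effect on the class posterior.

\section{Conclusions}
This study gave a short proof that the exactly learned ANB is asymptotically classification-equivalent to the true BN, with the assumptions and the conclusion of the original theorem unchanged.
Equation~(\ref{eq:sum}), applied twice, replaces the score comparison based on Meek's conjecture, the edge reversal lemma, and the Markov equivalence criterion.
In addition, the case analysis of d-separations reduces to the inspection of one path with at most two edges.

Lemma~\ref{lem:sum} holds for arbitrary structures, and Lemma~\ref{lem:lower} requires only Assumption~1.
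They may therefore also be useful for larger spaces of classifiers, such as that of \citet{Sugahara2026}.

\section*{Appendix A}
This appendix is not needed for the proof.
It shows that Assumptions 1 through 3 alone do not imply the conclusion for BDeu, so that the premise of consistency, which we share with the original proof, cannot be omitted.
We use the preference of BDeu for redundant parents under deterministic relations, observed by \citet{Suzuki2017}.

Let $X_0$ be uniform on $\{1,2,3\}$, and let $X_1$ and $X_2$ be the indicators of $X_0=1$ and $X_0=2$, respectively.
The only conditional independence between two variables is that of $X_1$ and $X_2$ given $X_0$.
Thus Assumptions 1 through 3 hold for the structure $G^*$ given by $X_1\gets X_0\to X_2$.

A class observed $m$ times contributes the factor $\prod_{t=0}^{m-1}(a+t)/(2a+t)$ to the BDeu term of $X_2$.
Here $a=N'/6$ in $G^*$, and $a=N'/12$ after the edge $X_1\to X_2$ is added.
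For $m\ge2$, this factor is strictly decreasing in $a$.
Hence, for every sample of size at least four, the learned ANB is one of the two complete ANBs, for which Equation~(\ref{eq:fit}) reduces to $Q(\bx)$.

Now let $D$ consist of the single instance $(3,0,0)$, and put $s=1/N'$.
At $x_1=x_2=0$, the posterior odds of class $3$ against class $1$ are $1+12s$ for a complete ANB and $(1+6s)^2/(1+3s)$ for $G^*$.
These differ for every $s>0$, so the two structures are not classification-equivalent.

\end{document}
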